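# AS CHEAP TO FIND AS TO CHECK: INSTANCE-OPTIMAL NASH CERTIFICATES IN ZERO-SUM MATRIX AND MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed equilibrium of a noisy game can be checked by sampling each deviation just often enough to rule it out. We ask whether a learner that receives no proposal can do equally well. In zero-sum matrix games it can, instance by instance. The cheapest check minimizes a sum of inverse squared slacks over all approximate equilibria. Under Gaussian noise, every sound algorithm pays this cost times $\log(1/\delta)$, even if it was designed for the true payoff matrix. A single self-play algorithm attains it up to logarithmic factors, with no assumption on uniqueness, support size, or conditioning. This determines the instance-optimal sample complexity of an $\epsilon$-Nash pair for matrices of every size. In discounted Markov games, the same equivalence holds up to a power of the horizon for certificates that are valid at every state. The learner needs either a generative model, or resets and a coarse roll-in oracle. The requirement on every state cannot be dropped: at the initial state alone, finding can be exponentially more expensive than checking.

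## 1 Introduction

Certifying an equilibrium does not require equal knowledge of every action. Once a strategy pair is given, a deviation that loses by a margin $\sigma$ can be dismissed with about $\sigma^{-2}$ samples. A learner starts without a pair, however, and each margin depends on an opposing strategy that it has yet to find.

Anonymous (2027) certify equilibria of discounted low-rank games through an upper and a lower confidence game. Their exploration rule has a worst-case guarantee, but simpler rules certify sooner in several of their experiments, and they leave selective exploration open. We study the strongest form of that question for finite games. Can one learner match, on each game, the cost of that game's cheapest certificate?

For a matrix game $G$ with $n$ actions in total, we define an explicit certification cost $C^-(G,\epsilon)$. With $\ell=\log(2n/\epsilon)$, the expected sample counts satisfy

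$$
\underbrace{C^-(G,\epsilon)\log\tfrac1\delta}_{\text{cheapest check}}
\;\lesssim\;
\underbrace{\inf_{\text{sound algorithms}}\mathbb E_G N}_{\text{may be tailored to }G}
\;\le\;
\underbrace{\mathbb E_G N}_{\text{our learner}}
\;\lesssim\;
C^-(G,\epsilon)\,\ell^2\big(\ell+\log\tfrac1\delta\big).
$$

The lower bound requires payoffs bounded away from the ends of their allowed range. As an example, suppose that against some equilibrium all but $k$ actions lose at least $\Delta$. The learner then uses $\widetilde O(k/\epsilon^2+n/\Delta^2)$ samples without knowing $k$ or $\Delta$.

The obstacle is that evidence becomes stale. An action that loses against the current opponent may be essential against the next one, so it cannot simply be eliminated. Our procedure, SLACK-ZS, eliminates nothing. It weights rounds geometrically, keeps one confidence scale per action, and probes from a distribution different from the one it plays. The growth of its uncertainty can then be charged to the slacks of any cheap certificate, including one it has never seen.

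The paper makes three contributions:

- **A price for certification.** We prove a lower bound for each game that holds against every sound algorithm at fixed confidence (Theorem 7).
- **Instance-optimal learning.** One learner matches that bound in matrix games up to logarithms (Theorem 12).
- **Markov games and a boundary.** Statewise certificates can be learned at their checking cost up to horizon factors (Theorem 13). Initial-state certificates cannot (Proposition 14).

**Closest related work.** Maiti et al. (2023) give instance-dependent bounds for $2\times2$ games and extend them to games in which one player has two actions. Maiti et al. (2024) identify a strict pure equilibrium of a larger matrix at nearly optimal cost. Ito et al. (2025) prove gap-dependent regret bounds for self-play, and we use their idea of bounding both players' gaps by their summed regret. To our knowledge, no earlier bound is instance-optimal for general matrices with mixed equilibria. Appendix A credits the other ingredients.

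## 2 Problem and Learning Protocol

Let $\mathcal G=(\mathcal S,\mathcal A,\mathcal B,P,r,\gamma,d_0)$ be a finite zero-sum Markov game with unknown kernel $P$ and unknown mean rewards $r\in[-1,1]$. Write $S=|\mathcal S|$, $n=|\mathcal A|+|\mathcal B|$, and $H=1/(1-\gamma)$. Values are not normalized. For stationary policies, let $V^{\dagger,\nu}=\max_\pi V^{\pi,\nu}$ and $V^{\pi,\dagger}=\min_\nu V^{\pi,\nu}$.

The value $V^\star$ satisfies $V^\star(s)=\operatorname{val}(Q^\star_s)$, where $Q^\star_s=(r+\gamma PV^\star)(s,\cdot,\cdot)$ (Shapley, 1953). A matrix game $G$ is the case $S=1$, $\gamma=0$. We extend $G$ bilinearly to mixed strategies.

**Definition 1 (Outputs).** *In a matrix game, $(x,y)$ is $\epsilon$-Nash if*
$$\operatorname{Gap}(x,y):=\max_aG(a,y)-\min_bG(x,b)\le\epsilon.$$
*In a Markov game, $(\pi,\nu,\underline V,\overline V)$ is an $\epsilon$-certificate if, at every state,*
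$$\underline V\le V^{\pi,\dagger},\qquad V^{\dagger,\nu}\le\overline V\le\underline V+\epsilon .$$

**Assumption 2 (Access).** *A query at $(s,a,b)$ returns a successor drawn from $P$, and the mean reward plus independent $\mathcal N(0,1)$ noise. With generative access, any triple can be queried, and $N$ counts queries. With reset access, $N$ counts episodes. An episode starts from $d_0$, ends with probability $1-\gamma$ after each transition, and may be abandoned earlier.*

**Definition 3 (Soundness).** *A learner is $\delta$-sound if, on every game with mean rewards in $[-1,1]$, the probability that it stops with an incorrect output is at most $\delta$.*

A sound learner may contain a guess of the entire game and do nothing except test that guess. Lower bounds for sound learners therefore apply to verification with perfect but untrusted advice.

With generative access, let $\mathcal D$ be the set of all state distributions. With resets, let $\mathcal D$ be the compact convex set of normalized discounted state occupancies of joint policies.

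**Assumption 4 (Roll-in oracle, resets only).** *Given a nonempty $F\subseteq\mathcal S$, an oracle returns a joint policy whose occupancy of $F$ is at least $\frac12\max_{\mu\in\mathcal D}\mu(F)$.*

The oracle affects only cost. Soundness is required whatever it returns. Throughout, $c$ denotes a positive universal constant that may change between uses.

## 3 The Price of a Certificate

### 3.1 Slacks determine the cost of checking a pair

Let $I=\mathcal A\sqcup\mathcal B$, and view a pair $z=(x,y)$ as a vector indexed by $I$. Define $u_a(z)=G(a,y)$ and $u_b(z)=-G(x,b)$. For any two pairs,
$$
\langle z',u(z)\rangle=-\langle z,u(z')\rangle,\qquad \operatorname{Gap}(z)=\max_{z'}\langle z',u(z)\rangle. \tag{1}
$$

**Definition 5 (Certification cost).** *The slacks of $z$ at level $\epsilon$ are*
$$\sigma_a=\operatorname{val}(G)+\epsilon-G(a,y),\qquad \sigma_b=G(x,b)-\operatorname{val}(G)+\epsilon .$$
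*Call $z$ $\epsilon$-feasible if all its slacks are nonnegative. With $0^{-2}=\infty$, set*
$$
C(G,\epsilon)=\min_{z\ \epsilon\text{-feasible}}\ \sum_{i\in I}\sigma_i^{-2},\qquad
\mathcal C(\mathcal G,\epsilon)=\min_{\mu\in\mathcal D}\max_s\frac{C(Q^\star_s,\epsilon)}{\mu(s)} . \tag{2}
$$
*Define $C^-(G,\epsilon)$ like $C(G,\epsilon)$, but omit from the sum one row and one column, both chosen optimally.*

The first minimization is a convex program. The omission in $C^-$ reflects that an $\epsilon$-Nash pair need not reveal the value. With generative access, $\mathcal C=\sum_sC(Q_s^\star,\epsilon)$.

**Lemma 6 (Basic properties).**

1. *If $z^\circ$ has slacks $\sigma$ at level $\epsilon$, then $\langle z^\circ,u(z)\rangle=\langle z,\sigma\rangle-2\epsilon$ for every pair $z$.*
2. *$C$ is nonincreasing in $\epsilon$, and $C(G,t\epsilon)\le t^{-2}C(G,\epsilon)$ for $t\in(0,1]$. The same holds for $C^-$.*
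3. *If $\|G-G'\|_\infty\le\zeta$, then $C(G',\epsilon+2\zeta)\le C(G,\epsilon)$.*
4. *$n/(2\|G\|_\infty+\epsilon)^2\le C(G,\epsilon)\le n/\epsilon^2$.*

*Proof.* Part 1 follows from (1). For part 2, slacks increase with the level. If $z^\star$ is an exact equilibrium, then $tz^\circ+(1-t)z^\star$ has slacks at least $t\sigma$ at level $t\epsilon$. For part 3, the payoffs and the value each move by at most $\zeta$. For part 4, no slack exceeds $2\|G\|_\infty+\epsilon$, and the slacks of $z^\star$ are at least $\epsilon$. □

### 3.2 Every sound learner pays this price

**Theorem 7 (Instance lower bound).** *Let $\epsilon\le1/8$ and $\delta\le1/10$. On every game with mean rewards in $[-1/2,1/2]$, every $\delta$-sound learner satisfies the following.*

1. *For an $\epsilon$-Nash pair of a matrix game, $\mathbb EN\ge c\,C^-(G,\epsilon)\log(1/\delta)$.*
2. *For an $\epsilon$-certificate, $\mathbb EN\ge c\,\mathcal C(\mathcal G,\epsilon)\log(1/\delta)$ with generative access, and $\mathbb EN\ge c\,H^{-1}\mathcal C(\mathcal G,\epsilon)\log(1/\delta)$ with resets.*

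A learner may randomize over a continuum of correct outputs. Slacks are affine in the pair, so its average correct output is feasible. Each action must then be sampled as often as that average's slack demands. Appendix B gives the proof.

## 4 SLACK-ZS: Play, Probe, and Certify

### 4.1 Sampling and estimation

The core procedure acts on a matrix with entries in $[-1,1]$. It needs only unbiased queries with second moment at most $2$.

Its inputs are a budget $\Lambda\ge1$, an accuracy $\epsilon\le1$, a confidence $\delta\le1/8$, and a set $\mathcal K$ of *anchors*. This set is either empty or contains one row and one column. Let $J=I\setminus\mathcal K$, assumed nonempty. Write $\widetilde u_i(z)$ for $u_i(z)$ minus the payoff $u_k(z)$ of the same player's anchor $k$. Without anchors, $\widetilde u=u$.

To *probe* action $i$ against $z$, draw an opposing action from $z$ and query the payoff of $i$ to its owner. If there is an anchor, query it against the same opposing action and subtract. The result has mean $\widetilde u_i(z)$ and second moment at most $8$.

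Set
$$
\ell=\log\frac{2n}\epsilon,\quad L=\ell+\log\frac{2n}\delta,\quad \beta=18L,\quad \eta^2=\frac{L}{100\ell},\quad \theta=\frac{\eta^2}{1600\beta^2\Lambda},
$$
$$
T=\lceil4\ell/\theta\rceil,\qquad \alpha_t^2=\theta(1+\theta)^{t-1},\qquad w_t=\eta\alpha_t,\qquad W=\sum_{t\le T}w_t. \tag{3}
$$

**Algorithm 1: SLACK-ZS$(\Lambda,\epsilon,\delta,\mathcal K)$**

Initialize scores $g_{0,i}=0$ and scales $\rho_{0,i}=\sqrt n$. Anchors keep these values throughout. For $t=1,\dots,T$, with $g_i,\rho_i$ denoting the values at time $t-1$:

1. Set $z_{t,i}=\exp\big(\beta+(g_i-\omega)/\rho_i\big)$. For each player, $\omega$ is the unique number that makes these weights sum to one.
2. For $i\in J$, set
$$\lambda_{t,i}=\frac12\,\frac{\rho_i^{-2}}{\sum_{j\in J}\rho_j^{-2}}+\frac12\,\frac{\sqrt{z_{t,i}/\rho_i}}{\sum_{j\in J}\sqrt{z_{t,j}/\rho_j}}.\tag{4}$$
3. Draw $i_t\sim\lambda_t$ and probe it against $z_t$, obtaining $Y_t$.
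4. For $i\in J$, let $X_{t,i}=w_t\mathbf 1\{i=i_t\}Y_t/(\lambda_{t,i}\rho_i)$, and let $\xi_{t,i}$ be $X_{t,i}$ clipped to $[-1,1]$. Update
$$g_{t,i}=g_i+\rho_i\xi_{t,i},\qquad \rho_{t,i}^2=\rho_i^2+\alpha_t^2/\lambda_{t,i}.$$

Finally, let $\bar z=(\bar x,\bar y)=W^{-1}\sum_tw_tz_t$, $m_i=g_{T,i}/W$, and $q_i=6L\rho_{T,i}/W$. Return $\bar z$ and
$$
\overline v=\max_a(m_a+q_a),\qquad \underline v=-\max_b(m_b+q_b),\qquad \Gamma=\overline v-\underline v-\langle\bar z,m-q\rangle .
$$

**Query budget.** One run uses at most $2T=O(\Lambda\ell^2L)$ queries. A round takes $O(n)$ operations in addition to solving two monotone scalar equations.

## 5 Statistical Guarantees: Matching the Cheapest Certificate

We first bound the growth of the scales by the unknown slacks. One potential then controls the regret of both players. Lemma 6 converts that regret back into slacks, which closes the argument.

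### 5.1 Charging the probes to unknown slacks

For $i\in J$, let $h_{t,i}=\alpha_t^2/(\lambda_{t,i}\rho_{t-1,i}^2)$, so that $\rho_{t,i}^2=(1+h_{t,i})\rho_{t-1,i}^2$.

**Lemma 8 (Design inequality).** *In every round, $h_{t,i}\le2\theta$. Moreover, simultaneously for all $\sigma\ge0$ with $\sum_{i\in J}\sigma_i^{-2}\le\Lambda$,*
$$
\sum_{i\in J}z_{t,i}\,\rho_{t-1,i}\,h_{t,i}\le2\alpha_t\sqrt{\theta\Lambda}\,\langle z_t,\sigma\rangle. \tag{5}
$$

*Proof.* Sums run over $J$. We first show that $\sum_i\rho_{t,i}^{-2}\le(1+\theta)^{-t}$, which holds at $t=0$. Use $1/(A+B)\le p^2/A+(1-p)^2/B$ with $p=1/(1+\theta)$. By induction,
$$
\sum_i\rho_{t,i}^{-2}\le p^2(1+\theta)^{-(t-1)}+\frac{(1-p)^2}{\alpha_t^2}=(1+\theta)^{-t}.
$$
Thus $\alpha_t^2\sum_i\rho_i^{-2}\le\theta$, where $\rho=\rho_{t-1}$. The first half of (4) now gives $h_{t,i}\le2\theta$. The second half, followed by two applications of Cauchy–Schwarz, bounds the left side of (5) by
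$$
2\alpha_t^2\Big(\sum_i\sqrt{z_{t,i}/\rho_i}\Big)^2
\le2\alpha_t^2\langle z_t,\sigma\rangle\sum_i\frac1{\sigma_i\rho_i}
\le2\alpha_t^2\langle z_t,\sigma\rangle\sqrt{\Lambda\sum_i\rho_i^{-2}}
\le2\alpha_t\sqrt{\theta\Lambda}\,\langle z_t,\sigma\rangle.\qquad\square
$$

### 5.2 One potential for confidence and regret

For each player, form
$$\min_\omega\Big\{\omega+\sum_i\rho_{t,i}\,e^{\beta+(g_{t,i}-\omega)/\rho_{t,i}}\Big\},$$
where the sum runs over that player's actions. Let $\Phi_t$ be the sum of the two minima. The minimizer is the normalizer in Algorithm 1. No weight exceeds one, so $\omega\ge g_{t,i}+\beta\rho_{t,i}$. Hence
$$
\Phi_t\ge\langle z',g_t+\beta\rho_t\rangle\quad\text{for every pair }z'. \tag{6}
$$
The next two lemmas are proved in Appendix C. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds.

**Lemma 9 (Confidence).** *There is a stopping time $\tau\le T$ with $\Pr(\tau=T)\ge1-\delta$ such that, for all $t\le\tau$ and $i\in I$,*
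$$\Big|g_{t,i}-\sum_{k\le t}w_k\widetilde u_i(z_k)\Big|\le6L\rho_{t,i}.$$

**Lemma 10 (Drift).** *In every round,*
$$
\mathbb E_{t-1}[\Phi_t-\Phi_{t-1}]\le w_t\langle z_t,\widetilde u(z_t)\rangle+10\beta\sum_{i\in J}z_{t,i}\rho_{t-1,i}h_{t,i}+2e^{-\beta}\sum_i(\rho_{t,i}-\rho_{t-1,i}).
$$
*In addition, $\Phi_0+2e^{-\beta}\sum_i\rho_{T,i}\le\epsilon W$.*

**Proposition 11 (One run).**

1. *With probability at least $1-\delta$, $\operatorname{Gap}(\bar z)\le\Gamma$. If $\mathcal K=\varnothing$, then on the same event $\underline v\le\min_bG(\bar x,b)$ and $\max_aG(a,\bar y)\le\overline v$.*
2. *Suppose $\epsilon'\ge\epsilon$ and some $\epsilon'$-feasible pair has $\sum_{i\in J}\sigma_i^{-2}\le\Lambda$. With probability at least $3/4$, $\operatorname{Gap}(\bar z)\le32\epsilon'$ and $\Gamma\le64\epsilon'$. If $\mathcal K=\varnothing$, then on the same event $\overline v-\underline v\le32\epsilon'$.*

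*Proof.* Anchors shift all of a player's payoffs equally, and $\langle z,u(z)\rangle=0$. Therefore
$$
\langle z'-z,\widetilde u(z)\rangle=\langle z',u(z)\rangle. \tag{7}
$$
On $\{\tau=T\}$, Lemma 9 and linearity give $|m_i-\widetilde u_i(\bar z)|\le q_i$. Together with (1) and (7), this proves part 1.

For part 2, define
$$
R_t=\Phi_t-\sum_{k\le t}w_k\langle z_k,\widetilde u(z_k)\rangle,\qquad D_t=\sum_{k\le t}w_k\big(\langle z_k,\sigma\rangle-2\epsilon'\big).
$$
By (6), (7), and Lemma 9, every $t\le\tau$ and every pair $z'$ satisfy
$$
R_t\ge\sum_{k\le t}w_k\langle z',u(z_k)\rangle+12L\langle z',\rho_t\rangle. \tag{8}
$$
Taking $z'$ to be an exact equilibrium shows $R_t\ge0$. Taking the assumed feasible pair shows $R_t\ge D_t$, by Lemma 6.

By Lemma 8 and the choice of $\theta$, the middle term in Lemma 10 is at most $\frac12w_t\langle z_t,\sigma\rangle$. The drift of $R_t-D_t/2$ is thus at most $\epsilon'w_t$ plus the last term of that lemma. All variables in this process are bounded, so optional stopping gives
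$$
\tfrac12\,\mathbb ER_\tau\le\mathbb E\big[R_\tau-\tfrac12D_\tau\big]\le\epsilon W+\epsilon'W .
$$
By Markov's inequality, with probability at least $7/8-\delta\ge3/4$ we have $\tau=T$ and $R_T\le32\epsilon'W$. On that event, (8) reads
$$
\langle z',u(\bar z)+2q\rangle\le32\epsilon'\quad\text{for every pair }z'. \tag{9}
$$
This bounds the gap. Without anchors it also bounds $\overline v-\underline v$, since $m+q\le u(\bar z)+2q$. In general, (7) gives
$$\Gamma\le\max_{z'}\langle z',u(\bar z)+2q\rangle+2\langle\bar z,q\rangle .$$
Both terms are at most $32\epsilon'$, the second by (9) with $z'=\bar z$. □

### 5.3 Interaction complexity

**Theorem 12 (Instance-optimal Nash learning).** *For $\epsilon\le1$ and $\delta\le1/10$, there is a $\delta$-sound learner of $\epsilon$-Nash pairs that satisfies, on every matrix game,*
$$
\mathbb EN\le c\,C^-(G,\epsilon)\,\ell^2\big(\ell+\log(1/\delta)\big),\qquad\ell=\log(2n/\epsilon).
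$$

*Proof.* A $1\times1$ game needs no queries, so assume $n\ge3$. Then $C^-(G,\epsilon)\ge1/9$. Let $\epsilon_0=\epsilon/128$.

At stage $j=0,1,\dots$, run Algorithm 1 twice with budget $2^j$, accuracy $\epsilon_0$, and confidence $\delta/(4(j+1)^2)$. The first run has no anchors. The second anchors the heaviest row and column of the first run's output. Stop as soon as a run has $\Gamma\le\epsilon$, and return its pair. Soundness follows from Proposition 11 and a union bound.

By Lemma 6, there are an $\epsilon_0$-feasible pair $z^\circ$ and a row–column set $\mathcal K^\circ$ with
$$\sum_{i\notin\mathcal K^\circ}\sigma_i^{-2}\le C_0:=128^2\,C^-(G,\epsilon).$$
Every slack outside $\mathcal K^\circ$ is at least $\Delta:=C_0^{-1/2}$. Set $\epsilon'=\max\{2\epsilon_0,\Delta/70\}$. At level $\epsilon'$, every slack of $z^\circ$ is at least $\epsilon'/2$, so its full sum is at most $C_0+8/\epsilon'^2\le40000\,C_0$.

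Consider a stage with $2^j\ge40000\,C_0$. With probability at least $3/4$, its first run satisfies part 2 of Proposition 11 at level $\epsilon'$. If $\epsilon'=2\epsilon_0$, then $\Gamma\le\epsilon$ and the learner stops. Otherwise Lemma 6 gives
$$
\Delta\sum_{i\notin\mathcal K^\circ}\bar z_i\le\langle\bar z,\sigma\rangle\le\operatorname{Gap}(\bar z)+2\epsilon_0\le33\epsilon'<\Delta/2 .
$$
The second run then uses exactly the anchors $\mathcal K^\circ$. With probability at least $3/4$ it has $\Gamma\le64\epsilon_0\le\epsilon$.

Each such stage therefore fails with conditional probability at most $7/16<1/2$. Stage $j$ costs $O\big(2^j\ell^2(\ell+\log((j+1)/\delta))\big)$, and the first such stage has $j=O(\ell)$. Summing the resulting convergent series proves the bound. □

For Markov games, we run an upper and a lower value iteration and solve every stage game with Algorithm 1. The output pairs the lower iteration's maximizing policy with the upper iteration's minimizing policy, as in the conservative crossing of Anonymous (2027).

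**Theorem 13 (Markov games).** *Let $\epsilon\le1$, $\delta\le1/10$, and $\ell_S=\log(2SnH/\epsilon)$. With generative access, or with resets under Assumption 4, there is a $\delta$-sound learner of $\epsilon$-certificates that satisfies, on every game,*
$$
\mathbb EN\le c\,H^5\,\mathcal C(\mathcal G,\epsilon)\,\ell_S^5\big(\ell_S+\log(1/\delta)\big).
$$

Appendix D gives the algorithm and its proof. For fixed $\gamma$, this matches Theorem 7 up to logarithms, including the dependence on all slacks and on how hard each state is to reach.

## 6 Examples: Certificate Cost and Search Cost

### 6.1 Evaluating the cost

With one column, $C^-=\sum_{a\ne a^\star}(\Delta_a+\epsilon)^{-2}$, where $\Delta_a$ is the gap to the best row $a^\star$. This is the familiar cost of approximate best-arm identification. At a strict saddle point, $C^-$ is at most the sum of inverse squared gaps along its row and column, for every $\epsilon$.

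The minimum over approximate equilibria in (2) is essential. Take $k$ rows, the first equal to $(0,\epsilon/2)$ and the others equal to $(0,-1/2)$. The value is zero, and the only minimax strategy is column 1. Against it every row has slack $\epsilon$, so each exact equilibrium has cost at least $k/\epsilon^2$. The feasible pair (row 1, column 2) costs at most $6/\epsilon^2+4k$. Theorem 12 attains this smaller cost.

### 6.2 Certifying only the initial state

An initial-state certificate may ignore a subgame that a learner has to search. The next statement is a sampling version of an obstruction that Zhang & Sandholm (2020) found for extensive-form games.

**Proposition 14 (Initial-state separation).** *Require the inequalities of Definition 1 only at a fixed initial state, with $\epsilon=1/8$, $\delta\le1/10$, and reset access. For each $k\ge1$ there are $2^k$ games with two actions per player and $H=2(k+1)$ with the following properties. Each has a $\delta$-sound learner that uses $O(k^3\log(k/\delta))$ expected episodes on it. Every $\delta$-sound learner uses at least $2^{k-3}-1$ expected episodes on one of them.*

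Appendix E gives the construction.

## 7 Scope and Extensions

The results concern finite games without a model class. They do not provide bounds independent of the state count for low-rank games. The lower bound uses Gaussian reward noise and mean rewards away from the boundary, and nearly noiseless games may be cheaper. The constants are large, and we report no experiments.

The horizon powers in Theorems 7 and 13 do not match. Some power of $H$ must multiply $\mathcal C$, because value estimation alone has cubic horizon dependence (Azar et al., 2013). The reset bound also excludes the cost of the roll-in oracle. That oracle solves a single-agent reachability problem to a constant factor, independently of $\epsilon$. The matrix and generative results need no oracle.

## 8 Conclusion

In a noisy zero-sum matrix game, advance knowledge of the payoffs saves a sound learner only logarithmic factors. The common cost of finding and checking is a minimum of inverse squared slacks over approximate equilibria. The equivalence extends to statewise certificates of discounted games, where its exact horizon dependence remains open.

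## A Extended Related Work

**Pure exploration.** Sums of inverse squared gaps originate in best-arm identification (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). Zhou et al. (2017) study their analogue for pure equilibria. Degenne & Koolen (2019) treat finitely many correct answers in the limit $\delta\to0$. Our bounds hold at fixed confidence, where the cost of locating an answer cannot be neglected.

**Online learning.** Entropic potentials with one scale per action appear in Bubeck et al. (2019), Chen et al. (2021), and Jin et al. (2023). Bounding regret by a fraction of itself follows Wei & Luo (2018) and Zimmert & Seldin (2021), and Ito et al. (2025) apply it to self-play. Our addition is the design (4) together with geometric weights, which yields (5) for every affordable slack vector at once.

**Markov games and certificates.** Worst-case optimal rates are known for finite-horizon games with a generative model (Li et al., 2022) and for low-rank MDPs (Huang & Cheng, 2026). Zanette et al. (2019) and Al Marjani & Proutiere (2021) give gap-dependent bounds for MDPs. The covering ratio in (2) follows Al-Marjani et al. (2023), and our monotone value iteration follows Sidford et al. (2020). Zhang & Sandholm (2020) study the size of Nash certificates, while Li & Huang (2026) derive certificates from regret in general-sum games.

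## B Proof of the Lower Bound

We may assume $\mathbb EN<\infty$. The learner then stops, and its output is correct with probability at least $0.9$. We treat rows, since columns are symmetric.

**Change of measure.** Suppose $\mathcal G'$ differs from $\mathcal G$ only in row $(s,a)$, and each query there has KL divergence at most $\kappa$ from $\mathcal G$ to $\mathcal G'$. Let $N_{s,a}$ count those queries. For any event $E$ determined when the learner stops,
$$\kappa\,\mathbb E_{\mathcal G}N_{s,a}\ge\operatorname{kl}\big(\Pr\nolimits_{\mathcal G}(E),\Pr\nolimits_{\mathcal G'}(E)\big),$$
where $\operatorname{kl}$ is binary relative entropy. This follows from the chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1). Truncating the stopping time covers learners that may not stop on $\mathcal G'$.

If $\Pr_{\mathcal G}(E)\ge0.15$ and every output in $E$ is incorrect for $\mathcal G'$, soundness gives
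$$
\kappa\,\mathbb E_{\mathcal G}N_{s,a}\ge\operatorname{kl}(0.15,\delta)\ge c\log(1/\delta). \tag{10}
$$

**Alternatives.** For $0<t\le1/2$, let $\mathcal G_t$ add $t$ to the rewards of row $(s,a)$. For $t>1/2$, let $\mathcal G_t$ set those rewards to $1$. In that case the row also keeps its original transition only with probability $p=1/(4t+3)$, and otherwise stays at $s$.

The divergence is $t^2/2$ in the first case and at most $9/8+\log(4t+3)$ in the second. In both cases we may take $\kappa=11t^2$.

**Part 2.** A correct output satisfies
$$Q_s^\star(a,\nu_s)\le V^{\dagger,\nu}(s)\le\overline V(s)\le V^\star(s)+\epsilon ,$$
and likewise for columns. Thus $(\pi_s,\nu_s)$ is $\epsilon$-feasible for $Q^\star_s$. Let $\sigma$ be its slacks, and let $\bar\sigma$ be their mean conditional on correctness. The vector $\bar\sigma$ consists of the slacks of the mean pair, so $\sum_i\bar\sigma_i^{-2}\ge C(Q^\star_s,\epsilon)$.

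Let $E$ be the event that the output is correct for $\mathcal G$ and $\sigma_a\le2\bar\sigma_a$. Its probability is at least $0.45$. Fix $t>2\bar\sigma_a$. We show that every output in $E$ is incorrect for $\mathcal G_t$.

If $t\le1/2$, no reward has decreased. The best-response value at $s$ in $\mathcal G_t$ is then at least $Q^\star_s(a,\nu_s)+t>V^\star(s)+\epsilon\ge\overline V(s)$.

If $t>1/2$, let $f=V^\star+\frac14\mathbf 1_s$. Consider the best-response Bellman operator against $\nu$ in $\mathcal G_t$. At states other than $s$, its value on $f$ is at least $V^\star=f$. At $s$, we have $\gamma Pf(s,a,\nu_s)\ge f(s)-t-3/4$ and $(1-\gamma)f(s)\le3/4$. The backup of action $a$ therefore exceeds $f(s)$ by at least
$$
1-(1-p)(1-\gamma)f(s)-p\,(t+3/4)\ge0 .
$$
By monotonicity, the best-response value is at least $f$, and $f(s)>\overline V(s)$.

Apply (10) and let $t\downarrow2\bar\sigma_a$ to obtain $\mathbb EN_{s,a}\ge c\,\bar\sigma_a^{-2}\log(1/\delta)$. Each query belongs to one row and one column. The number $N_s$ of queries at $s$ thus satisfies
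$$\mathbb EN_s\ge c\,C(Q^\star_s,\epsilon)\log(1/\delta).$$
Summing over $s$ proves the generative bound.

With resets, the conditional expected visit counts of any episode are at most $H\mu$ for some $\mu\in\mathcal D$. By convexity, a single $\bar\mu\in\mathcal D$ satisfies $\mathbb EN_s\le H\bar\mu(s)\,\mathbb EN$ for all $s$. This proves the reset bound.

**Part 1.** Every $\epsilon$-Nash pair is $\epsilon$-feasible. Let $\bar x$ and $\bar\sigma$ be the means of the output row strategy and of the slacks, conditional on correctness. All rows except at most one have $\bar x_a\le1/2$.

For such a row, let $E$ be the event that the output is correct, $x_a<3/4$, and $\sigma_a\le6\bar\sigma_a$. Markov's inequality gives $\Pr(E)\ge0.9\,(1-\frac23-\frac16)=0.15$. Fix $t>24\bar\sigma_a$.

If $t\le1/2$, an output in $E$ has gap at least $\epsilon-\sigma_a+t(1-x_a)>\epsilon$ in $\mathcal G_t$. If $t>1/2$, its gap is at least $(1-x_a)/2>1/8\ge\epsilon$. So (10) again gives $\mathbb EN_{s,a}\ge c\,\bar\sigma_a^{-2}\log(1/\delta)$. Summing over all but one row and one column proves the claim. □

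## C Proofs for One Run

The choices in (3) give
$$\ell\ge1,\quad L\ge2,\quad\theta T\le5\ell,\quad10\eta^2\le\beta,\quad16\eta^2\theta\le1,\quad3\beta\theta\le1.$$
The quantities $z_t$, $\lambda_t$, $h_t$, and $\rho_t$ are determined by the first $t-1$ rounds. For $i\in J$,
$$\bar X_{t,i}:=\mathbb E_{t-1}X_{t,i}=w_t\widetilde u_i(z_t)/\rho_{t-1,i},\qquad \mathbb E_{t-1}X_{t,i}^2\le8\eta^2h_{t,i}\le1.$$
Clipping changes $X$ by at most $X^2/4$, and $e^\xi\le1+\xi+\xi^2$ on $[-1,1]$. Hence
$$
\mathbb E_{t-1}e^{\pm\xi_{t,i}}\le1\pm\bar X_{t,i}+10\eta^2h_{t,i}. \tag{11}
$$

**Proof of Lemma 9.** The claim is trivial for anchors. For $i\in J$, let $M_{t,i}=\sum_{k\le t}(\xi_{k,i}-\bar X_{k,i})$. By (11) and $h_{t,i}\le2\theta$, both processes $\exp(\pm M_{t,i}-20\eta^2\theta t)$ are supermartingales.

Since $20\eta^2\theta T\le L$, Ville's inequality and a union bound give $|M_{t,i}|\le2L$ for all $t\le T$ and $i\in J$, with probability at least $1-\delta$. Let $\tau$ be the first time this fails, capped at $T$. Increments of $M$ are at most $2$ in absolute value, so $|M_{t,i}|\le3L$ for all $t\le\tau$.

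The difference in the lemma equals $\sum_{k\le t}\rho_{k-1,i}(M_{k,i}-M_{k-1,i})$. The scales are nondecreasing, so summation by parts bounds its absolute value by $2\rho_{t,i}\cdot3L$. □

**Proof of Lemma 10.** We bound $\Phi_t$ by evaluating it at the minimizers of $\Phi_{t-1}$. Anchor terms do not change. For $i\in J$, abbreviate $\rho=\rho_{t-1,i}$, $\rho'=\rho_{t,i}$, $z=z_{t,i}$, $h=h_{t,i}$, and $\xi=\xi_{t,i}$.

First update the score. The term of action $i$ changes from $\rho z$ to $\rho ze^\xi$. By (11), the expected increase is at most $w_tz\,\widetilde u_i(z_t)+\beta z\rho h$.

Next update the scale. Let $\varphi(v)=\exp(\beta+(g_{t,i}-\omega)/v)$ and $F(v)=v\varphi(v)$. Every $\varphi>0$ satisfies $-\varphi\log\varphi\le\beta\varphi+e^{-\beta}$. So for $v\ge\rho$,
$$
F'(v)=\varphi\,(1+\beta-\log\varphi)\le3\beta F(v)/\rho+e^{-\beta}.
$$
We have $\rho'-\rho\le\rho h/2$, and hence $3\beta(\rho'-\rho)/\rho\le1$. Grönwall's inequality, with $e^x-1\le2x$ on $[0,1]$, gives
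$$
F(\rho')-F(\rho)\le2(\rho'-\rho)\big(3\beta ze^\xi+e^{-\beta}\big)\le9\beta z\rho h+2e^{-\beta}(\rho'-\rho).
$$
Adding the two changes over all actions proves the drift bound.

For the last claim, $\Phi_0\le2\sqrt n(\beta+\log n+1)\le4\beta\sqrt n$. Also $\rho_{T,i}\le\sqrt n\,e^{\theta T}$, so $2e^{-\beta}\sum_i\rho_{T,i}\le2$. Finally, $(1+\theta)^{T/2}\ge e^\ell$ gives
$$
W=\eta\sqrt\theta\,\frac{(1+\theta)^{T/2}-1}{\sqrt{1+\theta}-1}\ge\frac{2\eta}{\sqrt\theta}\,(e^\ell-1)\ge\frac{80\beta n}{\epsilon}.\qquad\square
$$

## D Proof for Markov Games

### D.1 A stage solver

Fix an accuracy $\zeta\le1$, a confidence $\delta'\le1$, and an integer $p\ge1$. For $j=0,1,\dots$, make $p$ runs of Algorithm 1 without anchors. Each has budget $2^j$, accuracy $\zeta/32$, and confidence $\delta'/(8p(j+1)^2)$. Stop at the first run with $\overline v-\underline v\le\zeta$.

By Proposition 11, the returned value bounds are valid with probability at least $1-\delta'$. Once $2^j\ge32^2C(G,\zeta)$, Lemma 6 shows that each run stops the solver with probability at least $3/4$. Put $\ell'=\log(2n/\zeta)$. Summing the costs of the runs shows that the solver's query count $N'$ satisfies
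$$
\Pr(N'>3^kN_0)\le4^{-p(k+1)}\quad(k\ge0),\qquad N_0=c\,p\,C(G,\zeta)\,\ell'^2\big(\ell'+\log(p/\delta')\big). \tag{12}
$$

### D.2 Two monotone iterations

Let $e_k=2H(1-\frac1{2H})^k$, and let $K=O(H\ell_S)$ be the first index with $e_K\le\epsilon/2$. Take $p=1+\lceil\log_4S\rceil$ and $\delta'=\delta\epsilon^2/(2KSH^2)$.

Start the upper iteration with $\overline V_0\equiv H$ and any policy $\nu$. In sweep $k=0,\dots,K-1$, consider at each state the matrix
$$G_s=(r+\gamma P\overline V_k)(s,\cdot,\cdot).$$
Run the stage solver on $G_s/H$ with accuracy $e_k/(2H^2)$. A query is the observed reward plus $\gamma\overline V_k(s')$, divided by $H$. It is unbiased and has second moment at most $2$.

If $H\overline v<\overline V_k(s)$, set $\overline V_{k+1}(s)=\max\{H\overline v,-H\}$ and replace $\nu_s$ by the solver's column strategy. Otherwise keep both. The lower iteration is symmetric, starts from $-H$, and produces $\pi$ and $\underline V$.

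All $2KS$ solver calls are valid with probability at least $1-\delta\epsilon^2/H^2$. While they are valid, the following hold at every state:
$$
\max_a\,(r+\gamma P\overline V_k)(s,a,\nu_s)\le\overline V_k(s),\qquad\overline V_k(s)\le V^\star(s)+e_k. \tag{13}
$$
Both hold at $k=0$. The first persists because $\overline V_{k+1}\le\overline V_k$ and every replacement has $\max_aG_s(a,\nu_s)\le H\overline v$. For the second,
$$\overline V_{k+1}(s)\le\operatorname{val}(G_s)+\frac{e_k}{2H}\le V^\star(s)+\gamma e_k+\frac{e_k}{2H}=V^\star(s)+e_{k+1}.$$
The first inequality in (13) implies $V^\star\le V^{\dagger,\nu}\le\overline V_k$. With the symmetric statements, $(\pi,\nu,\underline V_K,\overline V_K)$ is an $\epsilon$-certificate. This proves soundness.

### D.3 Counting interactions

Write $C_s=C(Q^\star_s,\epsilon)$. Lemma 6 gives $n/(9H^2)\le C_s\le n/\epsilon^2$. Suppose all earlier calls were valid. Then $\|G_s-Q^\star_s\|_\infty\le e_k$. Since $2e_k>\epsilon$, Lemma 6 gives
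$$
C\Big(\frac{G_s}H,\frac{e_k}{2H^2}\Big)=H^2C\Big(G_s,\frac{e_k}{2H}\Big)\le64H^4C(G_s,4e_k)\le64H^4C_s .
$$
After an invalid call, part 4 of Lemma 6 gives the same bound with an extra factor $O(H^2/\epsilon^2)$. That event has probability at most $\epsilon^2/H^2$, so it changes the expected cost only by a constant factor.

Let $D=c\,H^4\ell_S^3(\ell_S+\log(1/\delta))$. Let $Z\ge1$ be the smallest number such that every state's solver uses at most $\bar N_s:=ZDC_s$ queries in this sweep. By (12) and the choice of $p$, $\Pr(Z>3^j)\le4^{-(j+1)}$, so $\mathbb EZ\le4$. With generative access, the sweep costs at most $4D\,\mathcal C$ queries in expectation.

With resets, assume $\mathcal C<\infty$, and let $F$ be the set of states whose solvers are unfinished. In each episode, follow the oracle's policy until it reaches $F$. Make the query requested there and abandon the episode. Only this last query is given to a solver. The solvers' runs are thus independent of the roll-ins, and we condition on them.

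A full episode's final decision state is distributed as the policy's occupancy. The chance of reaching $F$ is therefore at least its occupancy. By (2) and Assumption 4, when $j$ queries remain this chance is at least
$$
\frac{\sum_{s\in F}C_s}{2\,\mathcal C}=\frac{\sum_{s\in F}\bar N_s}{2ZD\,\mathcal C}\ge\frac{\max\{j,\min_s\bar N_s\}}{2ZD\,\mathcal C}.
$$
Summing the expected waiting times over $j$ bounds the sweep's episodes by
$$
2ZD\,\mathcal C\Big(1+\log\frac{\sum_s\bar N_s}{\min_s\bar N_s}\Big)\le2ZD\,\mathcal C\Big(1+\log\frac{9SH^2}{\epsilon^2}\Big).
$$
Taking expectations and multiplying by the $2K$ sweeps proves Theorem 13. □

## E Proof of the Initial-State Separation

At the initial state, the minimizer either *stops*, moving to an absorbing state, or *enters* a binary tree of depth $k$ controlled by the maximizer. Leaves are absorbing. One special leaf has reward $1/2$, the other leaves have reward $-1/2$, and all remaining rewards are zero. The special leaf indexes the $2^k$ games. With $H=2(k+1)$ we have $\gamma^{k+1}\ge1/2$. The value at the initial state is zero.

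**Checking.** Given a claimed special leaf, let $\pi$ walk to it and let $\nu$ stop. In the claimed game, unilateral deviations use only $O(k)$ triples, and each can be reached in an episode with probability at least $1/2$.

Collect $O(H^2\log(k/\delta))$ samples of each such triple. Accept if every successor is as claimed and every empirical mean reward is within $\epsilon/(8H)$ of its claim. On acceptance, output $(\pi,\nu,-\epsilon/2,\epsilon/2)$.

Suppose every tested triple has reward error at most $\epsilon/(4H)$ and leaves its claimed successor with probability at most $\epsilon/(8H^2)$. The simulation lemma, applied along the claimed game's occupancy, changes each unilateral value by at most $\epsilon/2$. The output is then correct.

If some triple violates one of these bounds, the test accepts with probability at most $\delta/2$. On the claimed game, it accepts with probability at least $1/2$. Repeat after each rejection with the error probability halved. The resulting learner is $\delta$-sound and has the stated expected cost.

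**Finding.** If $\pi$ reaches the special leaf with probability $p$, its value against entry is $\gamma^{k+1}H(p-1/2)$. Correctness requires this to be at least $-1/8$, which forces $p\ge1/4$.

Suppose a sound learner uses at most $M$ expected episodes on every game in the family. Truncated after $4M$ episodes, it is still correct with probability at least $1/2$. Draw the special leaf uniformly, and couple the run with a run on the game that has no special leaf. The two agree until that leaf is visited.

The second run visits at most $4M$ leaves, and its output gives probability at least $1/4$ to at most four leaves. Hence $(4M+4)/2^k\ge1/2$, that is, $M\ge2^{k-3}-1$. □
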